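\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ve}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\kq}{\varkappa_Q}
\newcommand{\ck}{\check{\varkappa}_Q}
\newcommand{\hk}{\widehat{\varkappa}}
\newcommand{\oa}{\overline{a}}

\title{A short proof of the sharp oracle inequality\\
for signals observed with small L\'evy noise}
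\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the sharp oracle inequality of Beltaief, Chernoyarov
and Pergamenchtchikov for model selection in continuous time regression with
small L\'evy noise. For each candidate estimator, the proof computes the mean
and bounds the variance of one quadratic polynomial in the noise. It uses
neither the It\^o formula nor martingale moment inequalities. The procedure is
unchanged and the conclusion is stronger: the leading coefficient is
$(1+\delta)/(1-\delta)$ instead of $(1+3\delta)/(1-3\delta)$, all constants
are explicit, and the L\'evy measure need not have a fourth moment. Oracle
inequalities for the robust risks and adaptive efficiency are derived as
consequences.
\end{abstract}

\section{Introduction}\label{sec:In}

Suppose that a nonrandom signal $S\in\mathbf{L}_2[0,1]$ is to be recovered
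from the process
\begin{equation}\label{model}
\dd y_t=S(t)\,\dd t+\ve\,\dd\xi_t\,,\qquad 0\le t\le 1\,,
\end{equation}
where $\ve>0$ is known and $\xi$ is a centered L\'evy process whose law $Q$
lies in a family $\cQ^*_\ve$. The Brownian part of $\xi$ describes white noise
and its jumps describe impulse noise. With $\|\cdot\|$ the norm of
$\mathbf{L}_2[0,1]$, the quadratic and the robust risks of an estimator
$\wh S$ are
\[
\cR_Q(\wh S,S)=\E\,\|\wh S-S\|^2
\quad\mbox{and}\quad
\cR^*_\ve(\wh S,S)=\sup_{Q\in\cQ^*_\ve}\cR_Q(\wh S,S)\,.
\]
A model selection procedure uses the data to pick one estimator from a given
family. A sharp oracle inequality bounds its risk by the least risk in the
family, times a coefficient close to one, plus a remainder.

Selection by an estimate of the risk goes back to Mallows \cite{Ma} and Akaike
\cite{Ak}. Li \cite{Li} proved its asymptotic optimality under moment
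conditions. For Gaussian noise, sharp inequalities were obtained by Kneip
\cite{Kn} and by Cavalier, Golubev, Picard and Tsybakov \cite{CGPT}. Galtchouk
and Pergamenshchikov \cite{GP} treated non-Gaussian regression in discrete
time, and Konev and Pergamenshchikov \cite{KP} treated semimartingale noise.
For the model \eqref{model}, the sharp oracle inequality is the main theorem
of Beltaief, Chernoyarov and Pergamenchtchikov \cite[Theorem 5.1]{BCP}. Their
other oracle inequalities and their adaptive upper bound are deduced from it.

The proof in \cite{BCP} has two parts. First, quadratic forms in the noise are
estimated by the It\^o formula and the Novikov inequalities. Second, the
difference between the loss and the selection criterion is split into linear
and quadratic terms. The quadratic term is normalized, maximized over the
family and absorbed by a penalty. The linear term needs two further normalized
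maxima, because its variance involves the unknown Fourier coefficients, which
must be exchanged for the empirical ones before the loss can absorb it.
Pchelintsev, Pchelintsev and Pergamenshchikov \cite{PPP} develop this approach
for shrinkage estimators.

The purpose of this paper is to show that the splitting is unnecessary.
Subtract the criterion from $1-\delta$ times the loss. Apart from the first
Fourier coefficient, which is removed by completing a square, the result is at
most a quadratic polynomial $X$ in the noise such that
\[
\E X=-\delta R\quad\mbox{and}\quad \Var X\le 4C\ve^2R\,.
\]
Here $R$ is the part of the candidate's risk that comes from the other
estimated coefficients, and $C$ does not depend on the candidate. Hence
$\E\max(X,0)\le C\ve^2/\delta$, whatever $R$ is, and summing over the family
proves the theorem. The variance is read off from the fourth cumulant of a
L\'evy integral.

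The ingredients are known. Giving up a fraction $\delta$ of the risk to obtain
a negative mean is the shifted process device of Baraud \cite{Ba}, Wegkamp
\cite{We} and van der Vaart, Dudoit and van der Laan \cite{VDL}. Peng
\cite{Pe} applies it to the Mallows criterion for independent errors with four
moments. Majorizing the loss uniformly over the family is the idea of the risk
hull method of Cavalier and Golubev \cite{CG}; their majorant is
deterministic, whereas ours is the criterion itself. Bellec and Zhang
\cite{BZ} derive Gaussian oracle inequalities from second moments of unbiased
risk estimates. Our contribution is to arrange these ideas so that a single
variance bound gives the whole result for \eqref{model}.

Sections \ref{sec:Co}--\ref{sec:Mo} recall the setting and the procedure of
\cite{BCP}. The results are stated in Section \ref{sec:Re} and proved in
Section \ref{sec:Pr}. The entire proof of the main theorem is in Sections
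\ref{pr:var} and \ref{pr:main}.

\section{Main conditions}\label{sec:Co}

Let $w$ be a standard Brownian motion and let $\mu$ be an independent Poisson
random measure on $[0,1]\times(\mathbb{R}\setminus\{0\})$ with compensator
$\wt\mu(\dd t\,\dd x)=\dd t\,\Pi(\dd x)$. We write $\Pi(f)=\int f\,\dd\Pi$ and
denote integration against a random measure by $*$. The noise is
\begin{equation}\label{noise}
\xi_t=\varrho_1w_t+\varrho_2\,x*(\mu-\wt\mu)_t\,,\qquad \Pi(x^2)=1\,,
\end{equation}
so that $\E\,\xi_1^2=\kq:=\varrho_1^2+\varrho_2^2$. The measure $\Pi$ may be
infinite. The further condition $\Pi(x^4)<\infty$ of \cite{BCP} is not
imposed.

Call a function $f(\ve)$ \emph{subpolynomial} if $\ve^bf(\ve)\to0$ as
$\ve\to0$ for every $b>0$. For the robust risks, $\cQ^*_\ve$ is any family of
laws \eqref{noise} with $\kq\le\varsigma^*_\ve$ that contains the law of
$\sqrt{\varsigma^*_\ve}\,w$, where $\varsigma^*_\ve$ and $1/\varsigma^*_\ve$
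are subpolynomial. The family in \cite{BCP} is of this kind.

\section{Transformation of the observations}\label{sec:Tr}

Given a level $\oa>0$, delete the larger jumps of $y$:
\[
\check y_t=y_t-\sum_{s\le t}\Delta y_s\,\one_{\{|\Delta y_s|>\oa\}}\,.
\]
Put $g(x)=\varrho_2x\,\one_{\{\ve|\varrho_2x|\le\oa\}}$ and
$\check\xi=\varrho_1w+g*(\mu-\wt\mu)$. Then
\[
\dd\check y_t=S(t)\,\dd t+\ve\,\dd\check\xi_t-\ve\,\Pi(\varrho_2x-g)\,\dd t\,,
\]
where the last coefficient is finite because $\Pi(x^2)=1$. We set
\[
\ck=\varrho_1^2+\Pi(g^2)\le\kq\quad\mbox{and}\quad v=\ve^2\ck\,.
\]

Let $n=[1/\ve^2]$, where $[\cdot]$ is the integer part. Let
$(\phi_j)_{j\ge1}$ be an orthonormal basis of $\mathbf{L}_2[0,1]$ with
$\phi_1\equiv1$ and $|\phi_j|\le\phi^*$ for $j\le n$. The coefficients
$\theta_j=(S,\phi_j)$ are estimated by
\[
\wh\theta_1=\int_0^1\dd y_t\quad\mbox{and}\quad
\wh\theta_j=\int_0^1\phi_j(t)\,\dd\check y_t\,,\quad 2\le j\le n\,.
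\]
For $j\ge2$ the function $\phi_j$ is orthogonal to the constants. The errors
$\eta_j=\wh\theta_j-\theta_j$ are therefore
\[
\eta_1=\ve\xi_1\quad\mbox{and}\quad
\eta_j=\ve\int_0^1\phi_j(t)\,\dd\check\xi_t\,,\quad 2\le j\le n\,.
\]
About the first one we use only $\E\eta_1=0$ and $\E\eta_1^2=\ve^2\kq\ge v$.
For a vector $u$, let $|u|$ be its Euclidean norm and $\#(u)$ the number of
its nonzero entries.

\begin{proposition}\label{P:var}
The variables $\eta_2,\dots,\eta_n$ are centered and uncorrelated, with
variance $v$. For every real vector $u=(u_2,\dots,u_n)$,
\[
\Var\sum_{j=2}^nu_j\eta_j^2\le v\,\bigl(2v+(\oa\phi^*)^2\,\#(u)\bigr)\,|u|^2\,.
\]
\end{proposition}

\section{Model selection}\label{sec:Mo}

Let $\Lambda\subset[0,1]^n$ be a finite set of weight vectors, and put
\[
\wh S_\lambda=\sum_{j=1}^n\lambda_j\wh\theta_j\phi_j\,,\qquad
\iota=\operatorname{card}\Lambda\,,\qquad
N=\max_{\lambda\in\Lambda}\#(\lambda)\,.
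\]
The number $N$ is denoted by $|\Lambda|_*$ in \cite{BCP}. We assume $N\ge1$,
and hence $\ve\le1$; otherwise the only candidate is $0$ and there is nothing
to prove. From now on the truncation level is
\[
\oa=\ve/N\,.
\]
Given $0<\delta<1$ and any estimator $\hk$ of $\ck$, the cost function is
\begin{equation}\label{cost}
J(\lambda)=\sum_{j=1}^n\lambda_j^2\wh\theta_j^{\,2}
-2\sum_{j=1}^n\lambda_j\bigl(\wh\theta_j^{\,2}-\ve^2\hk\bigr)
+\delta\ve^2\hk\,|\lambda|^2\,.
\end{equation}
The procedure of \cite{BCP} is
\begin{equation}\label{proc}
\wh S_*=\wh S_{\wh\lambda}\,,\qquad
\wh\lambda\in\operatorname*{argmin}_{\lambda\in\Lambda}J(\lambda)\,,
\end{equation}
with ties broken in any measurable way.

The remaining definitions of this section serve only the consequences of the
main theorem. If $\ck$ is unknown, take an orthonormal system $(\psi_j)$ with
$\psi_1\equiv1$ and $|\psi_j|\le\psi^*$ for $j\le n$, and set
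\begin{equation}\label{varest}
\hk=\sum_{j=m+1}^n\Bigl(\int_0^1\psi_j(t)\,\dd\check y_t\Bigr)^2\,,
\qquad m=[1/\ve]\,.
\end{equation}
The choice in \cite{BCP} is the trigonometric system $\psi=\Tr$, that is,
$\Tr_1\equiv1$, $\Tr_{2l}(t)=\sqrt2\cos2\pi lt$ and
$\Tr_{2l+1}(t)=\sqrt2\sin2\pi lt$.

\begin{proposition}\label{P:est}
Let $T=\sum_{j=m+1}^n(S,\psi_j)^2$. The estimator \eqref{varest} satisfies
\[
\E\,|\hk-\ck|\le 2T+5\ve\ck+\psi^*\sqrt{\ck}\,/N\,.
\]
If $\psi=\Tr$ and $S$ is absolutely continuous with derivative
$\dot S\in\mathbf{L}_2[0,1]$, then $T\le2\ve\|\dot S\|^2$.
\end{proposition}

For efficiency one uses a grid of Pinsker weights. Let $k^*\to\infty$ and
$\varpi\to0$ as $\ve\to0$, with $k^*=o(|\ln\ve|)$ and $1/\varpi$
subpolynomial. Put $\upsilon_\ve=(\ve^2\varsigma^*_\ve)^{-1}$. For integers
$1\le\beta\le k^*$ and $1\le i\le\varpi^{-2}$, define
\[
\omega=\Bigl(\frac{(\beta+1)(2\beta+1)}{\beta\pi^{2\beta}}\;
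i\varpi\,\upsilon_\ve\Bigr)^{1/(2\beta+1)},\qquad
j_*=\Bigl[\frac{\omega}{|\ln\ve|}\Bigr]\,,
\]
\begin{equation}\label{weights}
\lambda_j=\one_{\{j<j_*\}}
+\bigl(1-(j/\omega)^\beta\bigr)\one_{\{j_*\le j\le\omega\}}\,.
\end{equation}
For the set $\Lambda$ of these vectors, $\iota\le k^*\varpi^{-2}$ is
subpolynomial, and $N\le(\upsilon_\ve/\varpi)^{1/3}\le1/\ve$ for small $\ve$.

\section{Main results}\label{sec:Re}

\subsection{Oracle inequalities}

\begin{theorem}\label{T:main}
Assume \eqref{noise} and put $D=3\ck+(\phi^*)^2/N$. For every
$S\in\mathbf{L}_2[0,1]$, every $0<\delta<1$ and every estimator $\hk$, the
procedure \eqref{proc} satisfies
\begin{equation}\label{main}
\begin{split}
\cR_Q(\wh S_*,S)\le{}&\frac{1+\delta}{1-\delta}\,
\min_{\lambda\in\Lambda}\cR_Q(\wh S_\lambda,S)\\
&+\frac{\ve^2}{1-\delta}
\Bigl(\frac{\kq+\iota D}{\delta}+3N\,\E\,|\hk-\ck|\Bigr)\,.
\end{split}
\end{equation}
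\end{theorem}

The remainder in \cite{BCP} is expressed through
\[
\Psi_{Q,\ve}=\bigl(1+(\phi^*)^4\bigr)\bigl(1+\kq^2+1/\ck\bigr)\,\iota\,.
\]
Since $2x\le1+x^2$, we have
$\kq+\iota D\le\iota\,(4\kq+(\phi^*)^2)\le\frac52\Psi_{Q,\ve}$. Also
$1/(1-\delta)\le6/5$ for $\delta<1/6$. So \eqref{main} contains Theorem 5.1 of
\cite{BCP}, with the absolute constant $\mathbf{l}_*=3$.

\begin{corollary}\label{C:BCP}
For every $0<\delta<1/6$,
\[
\cR_Q(\wh S_*,S)\le\frac{1+3\delta}{1-3\delta}\,
\min_{\lambda\in\Lambda}\cR_Q(\wh S_\lambda,S)
+3\ve^2\,\frac{\Psi_{Q,\ve}+N\,\E\,|\hk-\ck|}{\delta}\,.
\]
\end{corollary}

When $\ck$ is known, the choice $\hk=\ck$ gives \cite[Corollary 5.2]{BCP}.
When it is unknown, Proposition \ref{P:est} leads to the next result.

\begin{theorem}\label{T:robust}
Let $\hk$ be given by \eqref{varest} with $\psi=\Tr$, let $S$ be absolutely
continuous with $\dot S\in\mathbf{L}_2[0,1]$, and let $N\le1/\ve$ and
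$0<\delta<1/6$. Then
\begin{equation}\label{robust}
\cR_Q(\wh S_*,S)\le\frac{1+\delta}{1-\delta}\,
\min_{\lambda\in\Lambda}\cR_Q(\wh S_\lambda,S)
+9\ve^2\,\frac{\iota\,(\kq+(\phi^*)^2)+\|\dot S\|^2}{\delta}\,.
\end{equation}
The same inequality holds with $\cR^*_\ve$ in place of $\cR_Q$ and
$\varsigma^*_\ve$ in place of $\kq$.
\end{theorem}

The last numerator in \eqref{robust} is at most
$\Psi_{Q,\ve}(1+\|\dot S\|)^2$. If $\iota$ and $\phi^*$ are subpolynomial, so
is its robust version, uniformly over signals with bounded $\|\dot S\|$. This
recovers Theorems 5.3 and 5.4 of \cite{BCP} and, for the weights
\eqref{weights}, Theorem 5.5.

\begin{remark}
The constant $\mathbf{l}_*$ obtained in \cite{BCP} depends on $\Pi(x^4)$.
This moment does not occur in \eqref{main}, so the passage to the robust risk
needs no bound on it over $\cQ^*_\ve$.
\end{remark}

\subsection{Adaptive robust efficiency}

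For an integer $k\ge1$ and $\rr>0$, put $a_j=\sum_{i=0}^k(2\pi[j/2])^{2i}$ and
$W^k_{\rr}=\{S:\sum_ja_j\theta_j^2\le\rr\}$. The Pinsker constant is
\[
l_*(\rr)=\bigl((2k+1)\rr\bigr)^{1/(2k+1)}
\Bigl(\frac{k}{(k+1)\pi}\Bigr)^{2k/(2k+1)}\,.
\]

\begin{theorem}\label{T:eff}
Let $\Lambda$ consist of the weights \eqref{weights}, let $\delta\to0$ as
$\ve\to0$, and let $1/\delta$ and $\phi^*$ be subpolynomial. In
\eqref{varest}, suppose that either {\rm(a)} $\psi=\phi$, or {\rm(b)}
$\psi=\Tr$ and the signals in $W^k_{\rr}$ are absolutely continuous with
uniformly bounded $\|\dot S\|$. Then, as $\ve\to0$,
\[
\sup_{S\in W^k_{\rr}}\cR^*_\ve(\wh S_*,S)\;\sim\;
\inf_{\wh S}\sup_{S\in W^k_{\rr}}\cR^*_\ve(\wh S,S)\;\sim\;
l_*(\rr)\,\upsilon_\ve^{-2k/(2k+1)}\,,
\]
where the infimum is over all estimators.
\end{theorem}

\begin{remark}
For the trigonometric basis, $W^k_{\rr}$ is a Sobolev ball and both cases give
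the procedure of \cite{BCP}. For other bases, \cite[Theorem 5.7]{BCP} is
stated with $\psi=\Tr$. It is deduced there from an inequality whose remainder
is controlled for bounded $\|\dot S\|$. Case (b) makes this hypothesis
explicit, and we claim nothing for $\psi=\Tr$ without it. Case (a) needs no
such hypothesis.
\end{remark}

\section{Proofs}\label{sec:Pr}

\subsection{Proof of Proposition \ref{P:var}}\label{pr:var}

For a bounded Borel function $f$, let $Z=\ve\int_0^1f\,\dd\check\xi$. As $g$
is bounded and $\Pi(g^2)<\infty$, the exponential formula for Wiener and
Poisson integrals (see, e.g., \cite[Chapter 3]{CT}) gives, for all real $s$,
\[
\ln\E\,e^{sZ}=\frac{(s\ve\varrho_1)^2}{2}\|f\|^2
+\int_0^1\Pi\bigl(e^{s\ve f(t)g}-1-s\ve f(t)g\bigr)\,\dd t\,.
\]
Expanding in $s$, the first, second and fourth cumulants of $Z$ are $0$,
$v\|f\|^2$ and $q\int_0^1f^4\,\dd t$, where $q=\ve^4\Pi(g^4)$. Thus
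\[
\E Z=0\,,\qquad \E Z^2=v\|f\|^2\,,\qquad
\E Z^4=3v^2\|f\|^4+q\int_0^1f^4\,\dd t\,.
\]
The first two identities give the first assertion, by polarization. In the
third take $f=\phi_i$; then take $f=\phi_i+z\phi_j$ with $i\ne j$ and compare
the coefficients of $z^2$. This yields, for $2\le i,j\le n$,
\[
\Cov(\eta_i^2,\eta_j^2)=2v^2\,\one_{\{i=j\}}+q\int_0^1\phi_i^2\phi_j^2\,\dd t\,.
\]
The integral lies between $0$ and $(\phi^*)^2$, so
\[
\Var\sum_{j=2}^nu_j\eta_j^2
\le2v^2|u|^2+q\,(\phi^*)^2\Bigl(\sum_{j=2}^n|u_j|\Bigr)^2\,.
\]
Finally, $q\le\oa^2v$ because $\ve|g|\le\oa$, and
$(\sum|u_j|)^2\le\#(u)\,|u|^2$. \qed

\subsection{Proof of Theorem \ref{T:main}}\label{pr:main}

For $\lambda\in\Lambda$ write $b_j=(1-\lambda_j)\theta_j$ and
$e_j=\lambda_j\wh\theta_j-\theta_j=\lambda_j\eta_j-b_j$. The loss is
\[
\Err(\lambda)=\|\wh S_\lambda-S\|^2=\sum_{j\le n}e_j^2+\sum_{j>n}\theta_j^2\,.
\]
Put $p(\lambda)=\sum_{j\le n}(2\lambda_j+\delta\lambda_j^2)\in[0,3N]$ and
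\[
G(\lambda)=\Err(\lambda)-2\sum_{j\le n}\eta_je_j+v\,p(\lambda)\,.
\]
Since $e_j-\eta_j=(\lambda_j-1)\wh\theta_j$, the cost function \eqref{cost}
equals
\[
\sum_{j\le n}(e_j-\eta_j)^2-\sum_{j\le n}\wh\theta_j^{\,2}+\ve^2\hk\,p(\lambda)\,.
\]
Up to terms free of $\lambda$, this is $G(\lambda)+\ve^2(\hk-\ck)\,p(\lambda)$.
Hence $G(\wh\lambda)\le G(\lambda)+3\ve^2N|\hk-\ck|$ for every $\lambda$. For
nonrandom $\lambda$ we have $\E\,\eta_je_j=\lambda_j\E\eta_j^2\ge v\lambda_j$
and $v|\lambda|^2\le\E\Err(\lambda)$, so
$\E\,G(\lambda)\le(1+\delta)\,\E\Err(\lambda)$. Therefore
\begin{equation}\label{upper}
\E\,G(\wh\lambda)\le(1+\delta)\min_{\lambda\in\Lambda}\cR_Q(\wh S_\lambda,S)
+3\ve^2N\,\E\,|\hk-\ck|\,.
\end{equation}

It remains to bound the loss by $G$. Dropping nonpositive terms and using
$2\eta_1e_1-\delta e_1^2\le\eta_1^2/\delta$, we get, for every $\lambda$,
\begin{equation}\label{lower}
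(1-\delta)\Err(\lambda)-G(\lambda)\le\frac{\eta_1^2}{\delta}+X(\lambda)\,,
\qquad
X(\lambda)=\sum_{j=2}^n\bigl(2\eta_je_j-\delta e_j^2-2v\lambda_j\bigr)\,.
\end{equation}
Fix $\lambda$, and let $V=v\sum_{j=2}^n\lambda_j^2$, $B=\sum_{j=2}^nb_j^2$ and
$R=V+B$. Substituting $e_j=\lambda_j\eta_j-b_j$ gives $X(\lambda)=Y-\delta R$,
where
\[
Y=\sum_{j=2}^n(2-\delta\lambda_j)\lambda_j\,(\eta_j^2-v)
-2\sum_{j=2}^n(1-\delta\lambda_j)\,b_j\eta_j\,.
\]
By Proposition \ref{P:var} with $\oa=\ve/N$, the two terms of $Y$ are centered
and have variances at most $4KV$ and $4vB$, where $K=2v+\ve^2(\phi^*)^2/N$.
Note that $K+v=\ve^2D$. The Minkowski and Cauchy--Schwarz inequalities give
\[
\E Y^2\le4\bigl(\sqrt{KV}+\sqrt{vB}\bigr)^2\le4(K+v)(V+B)=4\ve^2DR\,.
\]
Write $x_+=\max(x,0)$. For $c>0$ we have $(x-c)_+\le x^2/(4c)$, because
$(x-2c)^2\ge0$. So, if $R>0$,
\begin{equation}\label{key}
\E\,X(\lambda)_+\le\frac{\E Y^2}{4\delta R}\le\frac{\ve^2D}{\delta}\,.
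\end{equation}
If $R=0$, then $X(\lambda)=Y=0$ almost surely and the final bound still holds.

Now take $\lambda=\wh\lambda$ in \eqref{lower} and use
$X(\wh\lambda)\le\sum_{\lambda\in\Lambda}X(\lambda)_+$. By \eqref{key},
\[
(1-\delta)\,\cR_Q(\wh S_*,S)\le\E\,G(\wh\lambda)
+\ve^2\,\frac{\kq+\iota D}{\delta}\,.
\]
Together with \eqref{upper}, this is \eqref{main}. \qed

\begin{remark}
The penalty, that is, the last term of \eqref{cost}, was simply discarded in
\eqref{lower}. Without it, \eqref{cost} is the Mallows criterion. The same
proof with $p(\lambda)=2\sum_j\lambda_j$ then gives \eqref{main} with leading
coefficient $1/(1-\delta)$, for all $0<\delta<1$ at once.
\end{remark}

\subsection{Proof of Proposition \ref{P:est}}

Let $\tau_j=(S,\psi_j)$ and $\zeta_j=\ve\int_0^1\psi_j\,\dd\check\xi$. With
sums over $m<j\le n$,
\[
\hk-\ck=T+2\sum\tau_j\zeta_j+\sum(\zeta_j^2-v)-\ck\bigl(1-\ve^2(n-m)\bigr)\,.
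\]
The proof of Proposition \ref{P:var} applies to $(\zeta_j)$, with $\psi^*$ in
place of $\phi^*$. So the second term has absolute mean at most
$2\sqrt{vT}\le T+\ve\ck$. Since $n\ve^2\le1$, the third has absolute mean at
most
\[
\sqrt{vn\bigl(2v+(\oa\psi^*)^2n\bigr)}\le\sqrt2\,\ve\ck+\psi^*\sqrt{\ck}\,/N\,.
\]
In the fourth, $0\le1-\ve^2(n-m)\le\ve^2+\ve\le2\ve$. Adding these bounds
proves the first assertion.

For $j\ge2$, the primitive $F_j(t)=\int_0^t\Tr_j(s)\,\dd s$ vanishes at $0$
and $1$, and $\|F_j\|\le\sqrt3/(2\pi[j/2])\le1/j$. For $\psi=\Tr$, integration
by parts gives $|\tau_j|=|(\dot S,F_j)|\le\|\dot S\|/j$. Hence
$T\le\|\dot S\|^2/m\le2\ve\|\dot S\|^2$. \qed

\subsection{Proof of Theorem \ref{T:robust}}

As $N\ve\le1$ and $\sqrt{2\kq}\le\kq+1/2$, Proposition \ref{P:est} gives
\[
N\,\E\,|\hk-\ck|\le4\|\dot S\|^2+6\kq+1/2\,.
\]
For $\delta<1/6$, the remainder in \eqref{main} is therefore at most
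\[
\frac{6\ve^2}{5\delta}
\Bigl(\iota\bigl(4\kq+(\phi^*)^2\bigr)+2\|\dot S\|^2+3\kq+\frac14\Bigr)\,.
\]
Since $\iota\ge1$ and $\phi^*\ge1$, this implies \eqref{robust}. The robust
version follows from $\kq\le\varsigma^*_\ve$ and
$\sup_Q\min_\lambda\le\min_\lambda\sup_Q$. \qed

\subsection{Proof of Theorem \ref{T:eff}}

For the lower bound we use Pinsker's theorem \cite{Pi}: in the model
$\dd y_t=S(t)\,\dd t+\sigma\,\dd w_t$, the minimax quadratic risk over an
ellipsoid $\{\sum_ja_j\theta_j^2\le\rr\}$ with $a_j\sim(\pi j)^{2k}$ is
equivalent to $l_*(\rr)\,\sigma^{4k/(2k+1)}$ as $\sigma\to0$. The family
$\cQ^*_\ve$ contains this model with $\sigma^2=1/\upsilon_\ve$, so the robust
minimax risk is at least as large.

The upper bound is Pinsker's computation, as in \cite{BCP}. Take the weights
\eqref{weights} with $\beta=k$ and $i=[\rr/\varpi]$, which belong to $\Lambda$
for small $\ve$, and put $\lambda_j=0$ for $j>n$. Then $i\varpi\to\rr$,
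$j_*\to\infty$, $j_*=o(\omega)$ and
$1-\lambda_j\le(j/\omega)^k\,\one_{\{j\ge j_*\}}$. Uniformly over
$S\in W^k_{\rr}$,
\begin{align*}
\cR^*_\ve(\wh S_\lambda,S)
&\le\sum_{j\ge1}(1-\lambda_j)^2\theta_j^2+\frac{|\lambda|^2}{\upsilon_\ve}\\
&\le(1+o(1))\Bigl(\frac{\rr}{(\pi\omega)^{2k}}
+\frac{\omega}{\upsilon_\ve}\int_0^1(1-t^k)^2\,\dd t\Bigr)\\
&\sim\frac{\omega}{\upsilon_\ve}\cdot\frac{k+2k^2}{(k+1)(2k+1)}
\sim l_*(\rr)\,\upsilon_\ve^{-2k/(2k+1)}\,.
\end{align*}
Moreover, $T=O(\ve)$ uniformly over $W^k_{\rr}$. In case (a) this holds
because $T\le\rr/a_{m+1}\le\rr\ve^2$, and in case (b) it follows from
Proposition \ref{P:est}. As $N\ve\le1$, that proposition bounds
$N\,\E\,|\hk-\ck|$ by a subpolynomial function, uniformly in $S$ and $Q$. So
the remainder in \eqref{main} is at most $\ve^2$ times a subpolynomial
function, which is $o(\upsilon_\ve^{-2k/(2k+1)})$. Since $\delta\to0$, Theorem
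\ref{T:main} completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{Ak} H. Akaike (1974). A new look at the statistical model
identification. \emph{IEEE Trans. Automat. Control} \textbf{19}, 716--723.

\bibitem{Ba} Y. Baraud (2000). Model selection for regression on a fixed
design. \emph{Probab. Theory Related Fields} \textbf{117}, 467--493.

\bibitem{BZ} P. C. Bellec and C.-H. Zhang. Second order Stein: SURE for SURE
and other applications in high-dimensional inference. arXiv:1811.04121.

\bibitem{BCP} S. Beltaief, O. Chernoyarov and S. Pergamenchtchikov. Model
selection for the robust efficient signal processing observed with small
L\'evy noise. arXiv:1611.07378. Theorem numbers refer to the arXiv version.

\bibitem{CGPT} L. Cavalier, G. K. Golubev, D. Picard and A. B. Tsybakov
(2002). Oracle inequalities for inverse problems. \emph{Ann. Statist.}
\textbf{30}, 843--874.

\bibitem{CG} L. Cavalier and Yu. Golubev (2006). Risk hull method and
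regularization by projections of ill-posed inverse problems.
\emph{Ann. Statist.} \textbf{34}, 1653--1677.

\bibitem{CT} R. Cont and P. Tankov (2004). \emph{Financial Modelling with Jump
Processes}. Chapman \& Hall.

\bibitem{GP} L. Galtchouk and S. Pergamenshchikov (2009). Sharp non-asymptotic
oracle inequalities for nonparametric heteroscedastic regression models.
\emph{J. Nonparametr. Stat.} \textbf{21}, no. 1.

\bibitem{Kn} A. Kneip (1994). Ordered linear smoothers. \emph{Ann. Statist.}
\textbf{22}, 835--866.

\bibitem{KP} V. Konev and S. Pergamenshchikov (2012). Efficient robust
nonparametric estimation in a semimartingale regression model.
\emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} \textbf{48}, 1217--1244.

\bibitem{Li} K.-C. Li (1987). Asymptotic optimality for $C_p$, $C_L$,
cross-validation and generalized cross-validation: discrete index set.
\emph{Ann. Statist.} \textbf{15}, 958--975.

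\bibitem{Ma} C. L. Mallows (1973). Some comments on $C_p$.
\emph{Technometrics} \textbf{15}, 661--675.

\bibitem{PPP} E. Pchelintsev, V. Pchelintsev and S. Pergamenshchikov. Improved
robust model selection methods for a L\'evy nonparametric regression in
continuous time. arXiv:1710.03111.

\bibitem{Pe} J. Peng. Mallows-type model averaging: non-asymptotic analysis
and all-subset combination. arXiv:2505.02637.

\bibitem{Pi} M. S. Pinsker (1980). Optimal filtration of square-integrable
signals in Gaussian noise. \emph{Problems Inform. Transmission} \textbf{16},
120--133.

\bibitem{VDL} A. W. van der Vaart, S. Dudoit and M. J. van der Laan (2006).
Oracle inequalities for multi-fold cross validation.
\emph{Statist. Decisions} \textbf{24}, 351--371.

\bibitem{We} M. Wegkamp (2003). Model selection in nonparametric regression.
\emph{Ann. Statist.} \textbf{31}, 252--273.

\end{thebibliography}

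\end{document}
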